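# A Sharp Threshold on the Number of Bases for the OBF-ARX Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many Orthogonal Basis Functions (OBFs) the OBF-ARX filter needs to match the Kalman Filter (KF) of an unknown linear system. We consider real $n$-dimensional Gaussian systems under stabilizing linear feedback, with KF poles in a fixed, known compact subset $\mathcal D$ of the open unit disk. The asymptotic bias of the regret is measured relative to the innovation variance, in the worst case over this class. We prove that it has a sharp threshold at $\kappa(\mathcal D)n$ bases, where $\kappa(\mathcal D)$ is the mean of an explicit group delay envelope. At a fixed fraction below the threshold, every choice of poles has bias exponentially large in $n$. At a fixed fraction above it, explicit poles make the bias exponentially small. Other fixed linear filter banks cannot lower the threshold. For a real interval of hyperbolic length $\ell>0$, the least number of bases meeting a fixed tolerance is $(1+\ell/\pi)n-\Theta(\sqrt n)$. On such an interval the Tsuji points, which optimize the known exponential rate, need a strictly larger multiple of $n$, by a factor tending to $2$ as $\ell\to\infty$.

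## I. Introduction

For a known linear Gaussian system, the best output predictor is the KF. For an unknown system, a common approach is to pass past inputs and outputs through fixed filters and to learn a linear combination of the results. Learning is then a convex problem, and its cost depends on the number of filters.

One line of work uses delays as the filters and obtains polylogarithmic cumulative regret against the KF [2]. For general filters with bounded coefficients, Ran-Milo et al. [3] show by a dimension count that $k$ filters are needed to handle $k$ possible input delays.

Another line of work uses OBFs, whose poles encode prior knowledge [4], [5]. Li, Lu and Mo [1] prove that the average regret of the OBF-ARX filter with $q$ bases converges almost surely to a bias of at most $\bar\alpha\tau^q$. Here $\tau$ depends on the poles of the KF and of the bases, and they leave pole selection open. For the related identification problem, Li, Lu, Mo and Chen [6] prove that the Tsuji points of the pole region give the best exponential rate as $q\to\infty$, over systems whose residues have a bounded sum of norms.

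These results do not track the order $n$, which is hidden in $\bar\alpha$ or in the residues. They therefore leave the following question unanswered:

*How many bases are needed to match the KF of every system of order $n$ with KF poles in a given region, and where should the poles of the bases be placed?*

We show that the answer is governed by group delay. The contributions are as follows.

- We express the worst-case relative bias, over all plants and controllers with given KF poles, exactly as a scalar least-squares problem.
- For every compact pole region $\mathcal D$ inside the unit disk and every fixed tolerance, we prove that the least number of bases is $\kappa(\mathcal D)n+O(\sqrt n)$. The remainder has exactly this order for nondegenerate real intervals. No fixed linear filter bank achieves vanishing bias with a smaller multiple of $n$ filters per channel.
- We show that optimizing $\tau$ can miss the threshold. For a nondegenerate interval, every selection that attains the threshold has poles approaching the unit circle, outside the region that contains the KF poles.

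Several earlier ideas are related. The group delay of an OBF family is known to describe the variance of the estimate [7], and Vau and Bourlès [8] use it as a heuristic indicator of the bias distribution. For delay bases and one repeated KF pole, the minimum in our least-squares problem is a ratio of Toeplitz determinants that appear in [9]. The transition in that special case corresponds to Johansson's transition in last-passage percolation [10]. Widths of polynomial classes with dimension proportional to the degree are studied in [11]. To our knowledge, the threshold optimized over poles and over filter banks is new. Our proofs borrow the Toeplitz kernel viewpoint of [12], an argument in the style of Erdős and Turán [13], the discretization of potentials [14], and Landau's dimension count [15].

*Paper Structure:* Section II reviews the OBF-ARX filter. Section III states the results, and Section IV compares pole selections on examples. Section V concludes. The proofs are in the appendices.

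*Notations:* $\mathbb D$ is the open unit disk. Transfer functions are written in the delay variable $\zeta=z^{-1}$, so stable causal filters belong to the Hardy space $\mathcal H_2$ of $\mathbb D$. On the unit circle we put $\zeta=e^{i\omega}$ and
$$\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\mathrm d\omega,\qquad \|f\|^2=\langle|f|^2\rangle .$$
The supremum norm on the circle is $\|f\|_\infty$, and convolution $*$ uses the normalized measure.

## II. Preliminary

A *pole list* $\boldsymbol\mu=(\mu_1,\dots,\mu_q)$ is a list of points of $\mathbb D$, possibly with repetitions, that is invariant under conjugation. Its denominator and all-pass function are
$$a_{\boldsymbol\mu}(\zeta)=\prod_{k=1}^q(1-\mu_k\zeta),\qquad \Phi_{\boldsymbol\mu}(\zeta)=\prod_{k=1}^q\frac{\zeta-\bar\mu_k}{1-\mu_k\zeta}.$$
Its *group delay* is the derivative of the phase of $\Phi_{\boldsymbol\mu}(e^{i\omega})$:
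$$d_{\boldsymbol\mu}=\sum_{k=1}^q d_{\mu_k},\qquad d_\mu(\omega)=\frac{1-|\mu|^2}{|1-\mu e^{i\omega}|^2}=1+2\operatorname{Re}\sum_{j\ge1}\mu^je^{ij\omega}. \tag{1}$$
In particular, $\langle d_{\boldsymbol\mu}\rangle=q$. The OBFs $V_1,\dots,V_q$ with these poles form a real orthonormal basis of
$$\mathcal V_{\boldsymbol\mu}=\{\zeta U/a_{\boldsymbol\mu}:\ U\text{ is a polynomial},\ \deg U<q\}.$$
The ARX model has all $\mu_k=0$. Laguerre bases repeat one real pole, and Generalized OBFs (GOBFs) repeat a list of $n_b$ poles [5].

Consider a real $n$-dimensional plant with any numbers of inputs and outputs:
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t).$$

**Assumption 1.** The noises $w,v$ are independent, zero-mean, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. The filtering Riccati equation has a stabilizing solution $P$. A finite-dimensional linear time-invariant controller generates $u$ from past outputs and its own independent white Gaussian noise. The closed loop is stable and in steady state.

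With $\Sigma=CPC^\top+R$ and $K=PC^\top\Sigma^{-1}$, the KF is
$$\hat x(t+1)=A(I-KC)\hat x(t)+Bu(t)+AKy(t),\qquad \hat y(t)=C\hat x(t).$$
Its poles $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ are the eigenvalues of $A(I-KC)$. The innovation $e=y-\hat y$ does not depend on the controller and is white with covariance $\Sigma$.

The OBF-ARX filter predicts $\check y=\sum_k(L_k^uV_ku+L_k^yV_ky)$, with matrix coefficients fitted online by least squares. Its average regret and asymptotic bias are
$$\mathcal R_N=\frac1N\sum_{t=1}^N\|\check y(t)-\hat y(t)\|^2,\qquad b=\min_{L}\mathbb E\|\check y(t)-\hat y(t)\|^2,$$
where the minimum is over constant coefficients in steady state.

**Theorem 1** (Average regret [1]). *Fix a plant and a controller satisfying the stability, persistent excitation and noise assumptions of [1], and use $q$ GOBFs generated by $\mu_1,\dots,\mu_{n_b}$. Then $\mathcal R_N\to b$ almost surely. For each small $\delta>0$ there is $\bar\alpha$, independent of $q$, such that*
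$$b\le\bar\alpha\tau^q,\qquad \tau=\max_j\prod_{k=1}^{n_b}\left|\frac{\lambda_j-\mu_k}{1-\bar\lambda_j\mu_k}\right|^{2/n_b}+\delta .$$

Our proofs concern $b$ and do not use Theorem 1. Under Assumption 1, the ergodic theorem gives $\mathcal R_N\to b$ almost surely whenever the regressor covariance is nonsingular. In that case, our bounds on $b$ are bounds on the limiting regret.

## III. Main Results

We first identify the worst-case bias for given poles. We then optimize the poles, and finally compare the optimum with selections that stay away from the unit circle.

### A. Problem Formulation

Fix a nonempty compact set $\mathcal D\subset\mathbb D$ that is symmetric about the real axis. If $\mathcal D$ has no real point, $n$ is even throughout. The bases may depend on $n$ and $\mathcal D$, but not on the data.

**Definition 1** (Worst-case relative bias). Let $\beta(\boldsymbol\lambda,\boldsymbol\mu)$ be the supremum of $b/\operatorname{tr}\Sigma$ over all plants and controllers satisfying Assumption 1 with KF poles $\boldsymbol\lambda$. Define
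$$\beta_n(\boldsymbol\mu)=\sup_{\boldsymbol\lambda}\beta(\boldsymbol\lambda,\boldsymbol\mu),$$
where $\boldsymbol\lambda$ ranges over pole lists of length $n$ in $\mathcal D$. Let $q_n(\epsilon)$ be the least length of a pole list $\boldsymbol\mu$ with $\beta_n(\boldsymbol\mu)\le\epsilon$.

Thus $q_n(\epsilon)$ is the number of bases needed to guarantee a steady-state mean square prediction error within a factor $1+\epsilon$ of that of the KF.

**Definition 2** (Group delay envelope). Let
$$\gamma_\lambda=\frac{d_\lambda+d_{\bar\lambda}}2,\qquad \Gamma(\omega)=\max_{\lambda\in\mathcal D}\gamma_\lambda(\omega),\qquad \kappa=\kappa(\mathcal D)=\langle\Gamma\rangle .$$

The function $\Gamma$ is even, positive and Lipschitz. Every pole list of length $n$ in $\mathcal D$ satisfies $d_{\boldsymbol\lambda}\le n\Gamma$.

### B. Exact Worst-Case Bias

**Theorem 2** (Exact bias). *If $q<n$, then $\beta(\boldsymbol\lambda,\boldsymbol\mu)=\infty$. Otherwise,*
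$$1+\beta(\boldsymbol\lambda,\boldsymbol\mu)=\min_{f\in\mathcal F}\|f\|^2,\qquad \mathcal F=\left\{\frac{Fa_{\boldsymbol\lambda}}{a_{\boldsymbol\mu}}:\ \deg F\le q-n,\ F(0)=1\right\}, \tag{2}$$
*where $F$ ranges over polynomials. In both cases the supremum is approached by one stable single-input single-output (SISO) plant with $Q=0$ and $R=1$, as the variance of its white input tends to infinity.*

The proof is given in Appendix I. For $q\ge n$, the theorem bounds the relative bias using only the two pole lists. In contrast, the constant $\bar\alpha$ obtained in [1] grows with the spectrum of the closed-loop signals.

### C. The Optimal Number of Bases

**Theorem 3** (Sharp threshold). *There are constants $c,c'>0$, depending only on $\mathcal D$, with the following properties.*

1. *If $\Delta\ge2\kappa$, every pole list of length $q\le\kappa n-\Delta$ satisfies*
$$\beta_n(\boldsymbol\mu)\ge\big(e^{c\Delta^2/n}-1\big)^2 .$$
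2. *If $q=\kappa n+\Delta$ is an integer and $c'n^{1/3}\le\Delta\le n$, there is a pole list of length $q$ with*
$$\beta_n(\boldsymbol\mu)\le\exp\big(-c\Delta^{3/2}/\sqrt n\big).$$

*Consequently, for each fixed $\epsilon>0$,*
$$\kappa n-O(\sqrt n)\le q_n(\epsilon)\le\kappa n+O(n^{1/3}).$$

The proof is given in Appendix II. It shows that the bases must supply, at each frequency, nearly the largest group delay that the KF can have there. Each basis contributes one unit of mean group delay, which explains the constant $\langle\Gamma\rangle$.

**Remark 1.** The poles in part 2 are explicit. They lie on one circle, at distance of order $\sqrt{\Delta/n}$ from the unit circle. Their angles are the quantiles of a trigonometric polynomial close to $n\Gamma+\Delta$, given in (7) below.

The exponential lower bound uses inputs of large power. The next theorem, proved in Appendix III, shows that the threshold persists at unit power and for filters that are not OBFs.

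**Theorem 4** (Arbitrary filter banks). *For each $0<s<\kappa$ there is $c=c(\mathcal D,s)>0$ such that the following holds for all large $n$. Let $V_1,\dots,V_q$, with $q\le sn$, be any real, stable, strictly causal linear time-invariant filters. Then there is an $n$-dimensional SISO plant $y=Gu+v$, with poles in $\mathcal D$, $\|G\|_\infty\le1$, and independent unit white noises $u,v$, such that*
$$\mathbb E|(gu+hy)(t)-\hat y(t)|^2\ge c$$
*for every $g\in\operatorname{span}\{V_1,\dots,V_q\}$ and every stable, strictly causal filter $h$.*

**Remark 2.** Fix a GOBF generator with $\tau\le\tau_0<1$ on $\mathcal D$. Taking $q$ close to $sn$ in Theorem 4 gives plants with $\bar\alpha\ge c\tau_0^{-q}$. The prefactor in Theorem 1 must therefore be exponential in $n$ in the worst case, even when the plant gain and the noise variances are at most one.

For real poles, as in the diffusion example of [1], we also obtain the order of the second term. The proof is given in Appendix IV.

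**Theorem 5** (Real poles). *Let $\mathcal D=[\rho_1,\rho_2]$ with $-1<\rho_1<\rho_2<1$, and let*
$$\ell=\log\frac{(1+\rho_2)(1-\rho_1)}{(1-\rho_2)(1+\rho_1)}$$
*be its hyperbolic length. Then $\kappa=1+\ell/\pi$. For every $\epsilon>0$ there are $c_1,c_2>0$ such that, for all large $n$,*
$$\kappa n-c_1\sqrt n\le q_n(\epsilon)\le\kappa n-c_2\sqrt n .$$

### D. Poles Bounded Away from the Unit Circle

For a compactly supported probability measure $\sigma$ on $\mathbb D$, define
$$d_\sigma(\omega)=\int d_\mu(\omega)\,\sigma(\mathrm d\mu),\qquad \kappa_\sigma=\max_\omega\frac{\Gamma(\omega)}{d_\sigma(\omega)}.$$

**Theorem 6** (Threshold of a given selection). *Let $n\to\infty$ along any sequence, with $q/n\to s\in(0,\infty)$. Suppose that the pole lists $\boldsymbol\mu$ stay in a compact subset of $\mathbb D$ and that their empirical distributions converge weakly to $\sigma$.*

1. *If $s>\kappa_\sigma$, then $\beta_n(\boldsymbol\mu)\le e^{-cn}$ for some $c>0$ and all large $n$.*
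2. *If $s<\kappa_\sigma$, then $\beta_n(\boldsymbol\mu)\ge e^{cn}$ for some $c>0$ and all large $n$.*

*For the intervals of Theorem 5, $\kappa_\sigma>\kappa$ for every such $\sigma$. On these intervals, any selection with $q/n\to\kappa$ and bounded $\beta_n(\boldsymbol\mu)$ must satisfy $\max_k|\mu_k|\to1$.*

The proof is given in Appendix V.

## IV. Examples

This section evaluates the thresholds of standard selections. The Tsuji points maximize the product of pairwise pseudohyperbolic distances in $\mathcal D$. We use the classical fact that, when $\mathcal D$ has positive capacity, their empirical distributions converge to the unique probability measure on $\mathcal D$ of minimal Green energy. This *equilibrium measure* has no atoms, and for an interval its Green potential is constant on the interval [16], [17].

**Intervals.** Put $p=(1-\lambda)/(1+\lambda)$ and $\Omega=\tan(\omega/2)$. The interval $\mathcal D$ becomes $[p_1,p_2]$ in the right half-plane, with $p_2/p_1=e^\ell$, and
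$$d_\lambda(\omega)=\frac{p(1+\Omega^2)}{p^2+\Omega^2}. \tag{3}$$
For a Laguerre pole with image $p_0$, this gives $\kappa_\sigma=\max(p_0/p_1,p_2/p_0)$. The best Laguerre threshold is therefore $e^{\ell/2}$.

The equilibrium potential vanishes on the imaginary axis, is constant on $[p_1,p_2]$, and is harmonic elsewhere. Hence it is a multiple of $\operatorname{Re}\int_0^p((p_1^2-x^2)(p_2^2-x^2))^{-1/2}\mathrm dx$. Taking its normal derivative on the imaginary axis gives
$$d_\sigma(\omega)=\frac{\operatorname{agm}(p_1,p_2)\,(1+\Omega^2)}{\sqrt{(\Omega^2+p_1^2)(\Omega^2+p_2^2)}}.$$
The constant follows from $\langle d_\sigma\rangle=1$ and Gauss's integral for the arithmetic-geometric mean $\operatorname{agm}$. For $p\in[p_1,p_2]$,
$$p\sqrt{(\Omega^2+p_1^2)(\Omega^2+p_2^2)}\le p_2(p^2+\Omega^2),$$
with equality at $p=p_1$, $\Omega=0$. Thus the Tsuji threshold is
$$\kappa_\sigma=\frac1{\operatorname{agm}(1,e^{-\ell})}\sim\frac{2\ell}\pi\qquad(\ell\to\infty),$$
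which is asymptotically twice the optimum. The table lists the resulting numbers of bases per state.

| $\mathcal D$ | ARX | Best Laguerre | Tsuji | Optimal |
|---|---|---|---|---|
| $[0,0.9]$ | 19 | 4.36 | 2.76 | 1.94 |
| $[0,0.99]$ | 199 | 14.11 | 4.25 | 2.68 |
| $[0,0.999]$ | 1999 | 44.71 | 5.72 | 3.42 |

**An unbounded gap.** Let $\mathcal D=\{|\lambda|\le1/2\}\cup\{\rho\}$ with $1/2<\rho<1$. Since $\Gamma\le3+d_\rho$, we have $\kappa\le4$. The equilibrium measure is uniform on $|\lambda|=1/2$, so $d_\sigma=1$ and $\kappa_\sigma=(1+\rho)/(1-\rho)$. On disconnected regions, pole lists in $\mathcal D$ distributed like the Tsuji points can therefore lose an arbitrarily large factor.

These comparisons are consistent with [6], where $q\to\infty$ under a fixed bound on the residues. Here $q$ is proportional to $n$, and the residues are unrestricted.

## V. Conclusion

When the KF poles lie in a fixed compact region, the OBF-ARX filter needs $\kappa(\mathcal D)$ bases per state to leading order. Explicit poles attain this constant, and other fixed linear filter banks cannot improve it. These are worst-case statements, and a particular plant may need far fewer bases. We have not shown that the exponent $\Delta^{3/2}/\sqrt n$ above the threshold is optimal. Finding the best exponent for each ratio $q/n>\kappa$ remains open.

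## Appendix I: Proof of Theorem 2

Every $f\in\mathcal F$ has $f(0)=1$, so $\|f-1\|^2=\|f\|^2-1$. The minimum in (2) is the same over real and complex $F$, because taking real parts of the coefficients does not increase the norm.

*Upper bound.* By Cramer's rule, the KF transfer matrix from $(u,y)$ to $\hat y$ is $\hat G=\zeta U/a_{\boldsymbol\lambda}$, where $U$ is a matrix polynomial of degree less than $n$. For real $f\in\mathcal F$, the function $1-f$ and all entries of $f\hat G$ belong to $\mathcal V_{\boldsymbol\mu}$. Thus
$$\check y=(1-f)y+f\hat G\begin{bmatrix}u\\y\end{bmatrix}=y-fe$$
is an OBF-ARX predictor. Since $\check y-\hat y=(1-f)e$ and $e$ is white, $b\le\|f-1\|^2\operatorname{tr}\Sigma$.

*Lower bound.* Take a minimal realization of $G=\zeta^n/a_{\boldsymbol\lambda}$, with $Q=0$, $R=1$ and white input of variance $R_u$. Then $P=0$, $\Sigma=1$ and $\hat y=Gu$, and the KF poles are $\boldsymbol\lambda$. Every OBF-ARX predictor has the form $gu+(1-f)y$ with $g,1-f\in\mathcal V_{\boldsymbol\mu}$. Hence
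$$b=\min_{f,g}\big\{R_u\|g-fG\|^2+\|1-f\|^2\big\}.$$

This is nondecreasing in $R_u$. Suppose that its limit $b_\infty$ is finite. The minimizers are then bounded in a finite-dimensional space, and a limit point satisfies $g=fG$ and $\|1-f\|^2\le b_\infty$.

Write $f=U_1/a_{\boldsymbol\mu}$ and $g=U_2/a_{\boldsymbol\mu}$, where $U_1(0)=1$ and $\deg U_2\le q$. Then $\zeta^nU_1=a_{\boldsymbol\lambda}U_2$. As $a_{\boldsymbol\lambda}(0)=1$, we obtain $U_2=\zeta^nF$ and $U_1=Fa_{\boldsymbol\lambda}$ with $F(0)=1$. Thus $q\ge n$ and $f\in\mathcal F$, which proves both cases. ∎

## Appendix II: Proof of Theorem 3

We first derive a lower and an upper bound from (2). For a trigonometric polynomial $\varphi=\sum_j\varphi_je^{ij\omega}$, write $\Lambda\varphi=\sum_j|j|\varphi_je^{ij\omega}$.

**Lemma 7.** *For every nonnegative trigonometric polynomial $\varphi$,*
$$\langle\varphi\,(d_{\boldsymbol\lambda}-d_{\boldsymbol\mu})\rangle\le4\|\Lambda\varphi\|_\infty\log\Big(1+\sqrt{\beta(\boldsymbol\lambda,\boldsymbol\mu)}\Big).$$

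*Proof.* The claim is only needed when $\beta$ is finite, so assume $q\ge n$. Let $f$ attain (2), and write $F=\prod_{k=1}^{q-n}(1-\nu_k\zeta)$, allowing $\nu_k=0$. We have $|\nu_k|\le1$. Otherwise, replacing $\nu_k$ by $1/\bar\nu_k$ would divide $\|f\|$ by $|\nu_k|>1$.

For $|\nu|\le1$, the expansion $\log|1-\nu\zeta|=-\operatorname{Re}\sum_{j\ge1}\nu^j\zeta^j/j$ holds in $L^2$. Together with (1), it gives
$$2\langle\Lambda\varphi\cdot\log|1-\nu\zeta|\rangle=\langle\varphi\rangle-\langle\varphi d_\nu\rangle,$$
where $d_\nu$ is a unit point mass if $|\nu|=1$. The numerator and denominator of $f$ each have $q$ such factors, so the terms $\langle\varphi\rangle$ cancel:
$$2\langle\Lambda\varphi\cdot\log|f|\rangle=\langle\varphi(d_{\boldsymbol\mu}-d_{\boldsymbol\lambda})\rangle-\sum_k\langle\varphi d_{\nu_k}\rangle\le\langle\varphi(d_{\boldsymbol\mu}-d_{\boldsymbol\lambda})\rangle .$$
The expansion also gives $\langle\log|f|\rangle=0$. By Jensen's inequality,
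$$\big\langle\big|\log|f|\big|\big\rangle=2\langle\log^+|f|\rangle\le2\langle\log(1+|f-1|)\rangle\le2\log(1+\sqrt\beta).$$
The last two displays prove the lemma. ∎

**Lemma 8.** *Let $\max_j|\lambda_j|<e^{-\eta}<1$. Let $E$ be analytic and zero-free on a neighborhood of $|\zeta|\le e^\eta$, with $E(0)=1$. If*
$$M=\max_\omega\left|\frac{\Phi_{\boldsymbol\mu}(e^{-\eta+i\omega})}{\Phi_{\boldsymbol\lambda}(e^{-\eta+i\omega})}\cdot\frac{E(e^{\eta+i\omega})}{E(e^{-\eta+i\omega})}\right|<1,$$
*then $1+\beta(\boldsymbol\lambda,\boldsymbol\mu)\le\|E\|_\infty^2/(1-M^2)$.*

*Proof.* The function
$$\psi(\zeta)=\frac{\Phi_{\boldsymbol\mu}(\zeta)\,\overline{E(1/\bar\zeta)}}{\Phi_{\boldsymbol\lambda}(\zeta)\,E(\zeta)}$$
is analytic on $e^{-\eta}\le|\zeta|\le1$ and has modulus one on the unit circle. Let $\Pi_-$ be the orthogonal projection of $L^2$ onto $\mathcal H_2^\perp$. Let $H$ and $T$ be the restrictions of $h\mapsto\Pi_-(\psi h)$ to $\mathcal H_2$ and $\mathcal H_2^\perp$, respectively. Since $|\psi|=1$, we have $TT^*+HH^*=I$.

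For polynomials $h_1,h_2$, shifting the contour gives
$$|\langle\psi h_1\zeta h_2\rangle|=\frac1{2\pi}\left|\oint_{|\zeta|=e^{-\eta}}\psi h_1h_2\,\mathrm d\zeta\right|\le M\|h_1\|\|h_2\|.$$
Thus $\|H\|\le M$ and $TT^*\succeq(1-M^2)I$. The function $g=-T^*(TT^*)^{-1}H1\in\mathcal H_2^\perp$ therefore satisfies
$$\psi(1+g)\in\mathcal H_2,\qquad \|g\|^2\le M^2/(1-M^2).$$

Put $f=E(1+\bar g)$ and $F=fa_{\boldsymbol\mu}/a_{\boldsymbol\lambda}$. Both belong to $\mathcal H_2$ and equal $1$ at the origin. On the unit circle $\Phi_{\boldsymbol\mu}=\zeta^q\overline{a_{\boldsymbol\mu}}/a_{\boldsymbol\mu}$, and similarly for $\boldsymbol\lambda$. Hence
$$\zeta^{q-n}\bar F=\frac{a_{\boldsymbol\mu}}{a_{\boldsymbol\lambda}}\cdot\frac{\Phi_{\boldsymbol\mu}}{\Phi_{\boldsymbol\lambda}}\,\bar f=\frac{a_{\boldsymbol\mu}}{a_{\boldsymbol\lambda}}\,E\,\psi(1+g)\in\mathcal H_2 .$$
This forces $q\ge n$ and makes $F$ a polynomial of degree at most $q-n$. So $f\in\mathcal F$, and $\|f\|^2\le\|E\|_\infty^2(1+\|g\|^2)$ proves the claim. ∎

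Next, we record two estimates. For $0<\eta\le1$, let $J_\eta$ be the Jackson kernel, that is, the normalized square of the Fejér kernel of degree $\lfloor1/(2\eta)\rfloor$. It is even and nonnegative, has degree at most $1/\eta$, and satisfies $\langle J_\eta\rangle=1$ and $\langle\omega^2J_\eta\rangle=O(\eta^2)$. Its Fourier coefficients have modulus at most one, so $\|\Lambda J_\eta\|_\infty\le2\eta^{-2}$.

The derivatives $\gamma_\lambda''$ are uniformly bounded for $\lambda\in\mathcal D$. Hence there is $c_0\ge\kappa$ such that
$$J_\eta*\gamma_\lambda\ge\gamma_\lambda-c_0\eta^2,\qquad J_\eta*\Gamma\ge\Gamma-c_0\eta^2. \tag{4}$$
The second inequality follows from the first because $J_\eta*\Gamma\ge J_\eta*\gamma_\lambda$ for every $\lambda$.

For $|\mu|<e^{-\eta}$ and $\zeta=e^{-\eta+i\omega}$, expanding the logarithms gives
$$\log\left|\frac{\zeta-\bar\mu}{1-\mu\zeta}\right|=-\eta\Big(1+2\operatorname{Re}\sum_{j\ge1}\frac{\sinh j\eta}{j\eta}\mu^je^{ij\omega}\Big). \tag{5}$$
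Comparing with (1), for small $\eta$ and lists of length $n$ in a fixed compact subset of $\mathbb D$ we have, uniformly,
$$-\eta^{-1}\log|\Phi_{\boldsymbol\lambda}(e^{-\eta+i\omega})|=d_{\boldsymbol\lambda}(\omega)+O(n\eta^2). \tag{6}$$

The last lemma constructs the poles.

**Lemma 9.** *Fix $\alpha_1,\alpha_2>0$. There is $\eta_0>0$ with the following property. Let $W\ge\alpha_1n$ be an even, $\alpha_2n$-Lipschitz function on the circle with integer mean $q$. For every $0<\eta\le\eta_0$ there is a pole list of length $q$ on the circle of radius $e^{-2\eta}$ such that*
$$\big|\log|\Phi_{\boldsymbol\mu}(e^{-\eta+i\omega})|+\eta\,(J_\eta*W)(\omega)\big|\le\log4\quad\text{for all }\omega.$$

*Proof.* Write $J_\eta*W=\sum_{|j|\le1/\eta}W_je^{ij\omega}$. Put $m_0=1$ and $m_j=e^{-2|j|\eta}\sinh(j\eta)/(j\eta)$ for $j\ne0$. Define
$$\varrho(\theta)=\sum_{|j|\le1/\eta}\frac{W_j}{m_j}e^{ij\theta}. \tag{7}$$
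This function is even and has mean $q$. For $|j|\eta\le1$ we have $m_j^{-1}-1=O(|j|\eta)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|\varrho-J_\eta*W\|_\infty=O\Big(\eta\sum_j|jW_j|\Big)=O(\sqrt\eta\,\|W'\|)=O(n\sqrt\eta).$$
Thus $\varrho>0$ if $\eta_0$ is small. We also take $\eta_0\le\log2$. Choose $\theta_k$ and $\mu_k$ by
$$\frac1{2\pi}\int_{-\pi}^{\theta_k}\varrho\,\mathrm d\theta=k-\frac12,\qquad \mu_k=e^{-2\eta-i\theta_k},\qquad k=1,\dots,q.$$
Evenness gives $\theta_{q+1-k}=-\theta_k$, so this is a pole list.

Fix $\omega$, and let $h(\theta)$ be the left side of (5) for $\mu=e^{-2\eta-i\theta}$. Then $h(\theta)=-\eta\sum_jm_je^{ij(\omega-\theta)}$, so $\langle h\varrho\rangle=-\eta(J_\eta*W)(\omega)$.

The counting function of the $\theta_k$ differs from the cumulative mass of $\varrho$ by at most $1/2$, and the two agree at $\pm\pi$. Integration by parts bounds $|\sum_kh(\theta_k)-\langle h\varrho\rangle|$ by half the total variation of $h$. On the circle, $h$ has one maximum and one minimum. With $r=e^{-\eta}\ge1/2$,
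$$0\ge h\ge\log\frac{r-r^2}{1-r^3}\ge-\log4 .$$
Its total variation is thus at most $2\log4$. ∎

*Proof of part 1.* We may assume $\beta_n(\boldsymbol\mu)<\infty$. Fix $\omega$ and choose $\lambda\in\mathcal D$ with $\gamma_\lambda(\omega)=\Gamma(\omega)$. Form $\boldsymbol\lambda$ from $\lfloor n/2\rfloor$ copies of $(\lambda,\bar\lambda)$, adding a real point of $\mathcal D$ if $n$ is odd. Then $d_{\boldsymbol\lambda}\ge(n-1)\gamma_\lambda$. Lemma 7 with $\varphi=J_\eta(\omega-\cdot)$, together with (4), gives
$$(n-1)\Gamma(\omega)-c_0n\eta^2-(J_\eta*d_{\boldsymbol\mu})(\omega)\le8\eta^{-2}\log\big(1+\sqrt{\beta_n(\boldsymbol\mu)}\big).$$
The right side does not depend on $\omega$. The mean of the left side is at least $\Delta-\kappa-c_0n\eta^2$. Take $\eta^2=\Delta/(4c_0n)$, which is at most one because $\Delta\le\kappa n$. Since $\Delta\ge2\kappa$, we obtain
$$\log\big(1+\sqrt{\beta_n(\boldsymbol\mu)}\big)\ge\frac{\Delta^2}{128c_0n}.$$

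*Proof of part 2.* Apply Lemma 9 to $W=n\Gamma+\Delta$, and take $E=1$ in Lemma 8. By (4), (6) and $d_{\boldsymbol\lambda}\le n\Gamma$,
$$\log M\le-\eta\big(\Delta-O(n\eta^2)\big)+\log4,$$
uniformly in $\boldsymbol\lambda$. Take $\eta=c''\sqrt{\Delta/n}$ with a small constant $c''>0$. Then
$$M\le4\exp\big(-c''\Delta^{3/2}/(2\sqrt n)\big).$$
For $\Delta\ge c'n^{1/3}$ with $c'$ large, the bound $\beta\le M^2/(1-M^2)$ gives part 2.

The bounds on $q_n(\epsilon)$ follow by taking $\Delta$ of order $\sqrt n$ in part 1 and of order $n^{1/3}$ in part 2. ∎

## Appendix III: Proof of Theorem 4

Let $\mathcal M\subset\mathcal H_2$ be the complex span of the functions $V_k/\zeta$, and let $\Pi$ be the orthogonal projection onto it. For a pole list $\boldsymbol\nu$ of length $l\ge1$, we use the standard identities
$$\mathcal K(\Phi_{\boldsymbol\nu}):=\mathcal H_2\ominus\Phi_{\boldsymbol\nu}\mathcal H_2=\{U/a_{\boldsymbol\nu}:\deg U<l\},\qquad L^2=\bigoplus_{k\in\mathbb Z}\Phi_{\boldsymbol\nu}^k\mathcal K(\Phi_{\boldsymbol\nu}).$$

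First, we count dimensions. Fix a small $\delta>0$. Partition the circle into finitely many arcs $\mathcal I_j$, and choose $\lambda_j\in\mathcal D$, so that on $\mathcal I_j$ we have $\gamma_{\lambda_j}\ge\Gamma-\delta$ and the function $\vartheta_j=\Phi_{(\lambda_j,\bar\lambda_j)}$ is injective. This is possible because the $\gamma_\lambda$ are uniformly bounded and equicontinuous.

Put $\psi_j=\sqrt{2\gamma_{\lambda_j}}\,\mathbf 1_{\mathcal I_j}$. The phase of $\vartheta_j$ has derivative $2\gamma_{\lambda_j}$. Taking this phase as the variable and applying Parseval's identity gives
$$\sum_{k\in\mathbb Z}|\langle\bar h\,\psi_j\vartheta_j^k\rangle|^2=\|h\mathbf 1_{\mathcal I_j}\|^2,\qquad h\in L^2 .$$
Sum this over $j$ and over an orthonormal basis of $\mathcal M$. Together with the choice of the $\lambda_j$, we obtain
$$\sum_{j,k}\|\Pi(\psi_j\vartheta_j^k)\|^2\le sn,\qquad \sum_j\|\psi_j\|^2\ge2(\kappa-\delta). \tag{8}$$

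Next, we pass to rational functions. Choose $k_0$ and
$$\phi_j\in\bigoplus_{|k|\le k_0}\vartheta_j^k\mathcal K(\vartheta_j)\quad\text{with}\quad\|\phi_j-\psi_j\|\le\delta\|\psi_j\|.$$
These finitely many functions are bounded, and they depend on neither $n$ nor the filters. For $k_0\le k<\lfloor n/2\rfloor-k_0$, we have $\phi_j\vartheta_j^k\in\mathcal K(\vartheta_j^{\lfloor n/2\rfloor})$. By (8), some $j$ and some $k$ in this range satisfy
$$\|\Pi(\psi_j\vartheta_j^k)\|^2\le\frac{sn}{(n-1-4k_0)(\kappa-\delta)}\,\|\psi_j\|^2 .$$
Put $G_0=\phi_j\vartheta_j^k$. If $\delta$ is small in terms of $s$ and $\kappa$, then for large $n$ the triangle inequality gives
$$\operatorname{dist}(G_0,\mathcal M)\ge\tfrac12\sqrt{1-s/\kappa}\,\|\psi_j\|.$$

Write $G_0=G_1+iG_2$, where $G_1,G_2$ have real Taylor coefficients. Both belong to $\mathcal K(\vartheta_j^{\lfloor n/2\rfloor})$ and have supremum norm at most $\|\phi_j\|_\infty$. One of them, say $G_l$, is at least half as far from $\mathcal M$ as $G_0$. Then $G=\zeta G_l/\|\phi_j\|_\infty$ satisfies $\|G\|_\infty\le1$ and
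$$\operatorname{dist}\big(G,\operatorname{span}\{V_k\}\big)\ge c_3:=\tfrac14\sqrt{1-s/\kappa}\,\min_j\frac{\|\psi_j\|}{\|\phi_j\|_\infty}>0 .$$
It has a real $n$-dimensional realization with eigenvalues in $\mathcal D$, where an unused state is added if $n$ is odd.

Finally, take $Q=0$ and $R=1$, so that $\hat y=Gu$. Since $\|hG\|\le\|h\|$,
$$\mathbb E|(gu+hy)(t)-\hat y(t)|^2=\|g+hG-G\|^2+\|h\|^2\ge\tfrac12\|G-g\|^2\ge\tfrac12c_3^2 .\qquad∎$$

## Appendix IV: Proof of Theorem 5

For $0<\omega<\pi$, put $\xi=\log\tan(\omega/2)$ and $\xi_\lambda=\log\frac{1-\lambda}{1+\lambda}$. Then $\mathrm d\xi=\mathrm d\omega/\sin\omega$, and (3) reads
$$d_\lambda(\omega)=\frac{\operatorname{sech}(\xi-\xi_\lambda)}{\sin\omega}. \tag{9}$$
As $\lambda$ ranges over $\mathcal D$, the point $\xi_\lambda$ ranges over an interval $\Xi$ of length $\ell$. Thus
$$\kappa=\frac1\pi\int_{\mathbb R}\operatorname{sech}\big(\operatorname{dist}(\xi,\Xi)\big)\,\mathrm d\xi=1+\frac\ell\pi .$$
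The lower bound on $q_n(\epsilon)$ is part of Theorem 3. For the upper bound, we use the fact that one KF can approach the envelope on only a small part of the band $\mathcal I=\{\omega\in(0,\pi):\xi\in\Xi\}$.

*The slack.* Given $\boldsymbol\lambda$, let $S=n\Gamma-d_{\boldsymbol\lambda}\ge0$. Let $\omega_0\in\mathcal I$ correspond to the mean $\xi_0$ of the $\xi_{\lambda_j}$. There is $c_4>0$ with $1-\operatorname{sech}x\ge c_4x^2$ for $|x|\le\ell$. By (9) and $\mathrm d\xi/\mathrm d\omega\ge1$,
$$S(\omega)\ge c_4\sum_j(\xi-\xi_{\lambda_j})^2\ge c_4n(\xi-\xi_0)^2\ge c_4n(\omega-\omega_0)^2,\qquad\omega\in\mathcal I. \tag{10}$$

*The poles.* Let $\mathcal I_0$ be the middle fifth of $\mathcal I$, and let $h$ be its length. Fix a smooth, even, nonzero function $0\le\chi\le1$ supported in $\pm\mathcal I_0$. Fix $0<\alpha\le c_4/68$ with $e^{4\alpha}<1+\epsilon$. Apply Lemma 9 with
$$\eta=n^{-1/3},\qquad W=n\Gamma-\alpha\sqrt n\,\chi+\Delta,$$
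where $\Delta\in[n^{2/5},n^{2/5}+1)$ makes the mean an integer. The resulting list does not depend on $\boldsymbol\lambda$, and its length is
$$q=\kappa n-\alpha\langle\chi\rangle\sqrt n+O(n^{2/5}).$$
By (4), (6) and $J_\eta*\chi=\chi+O(\eta^2)$,
$$-\frac1\eta\log\left|\frac{\Phi_{\boldsymbol\mu}}{\Phi_{\boldsymbol\lambda}}(e^{-\eta+i\omega})\right|\ge S-\alpha\sqrt n\,\chi+n^{2/5}-O(n^{1/3}). \tag{11}$$

*The weight.* For each $\boldsymbol\lambda$, we find a weight $E$ for Lemma 8 with real coefficients and $\|E\|_\infty\le e^{2\alpha}$, such that
$$S-\alpha\sqrt n\,\chi+Z\ge-O(1),\qquad Z(\omega)=-\frac1\eta\log\left|\frac{E(e^{\eta+i\omega})}{E(e^{-\eta+i\omega})}\right|. \tag{12}$$
All error terms below are uniform in $\boldsymbol\lambda$. By evenness, it suffices to consider $0\le\omega\le\pi$.

If $\operatorname{dist}(\omega_0,\mathcal I_0)\ge h$, take $E=1$. Then (10) gives (12) for large $n$.

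Otherwise, $\omega_0$ is at distance at least $h$ from $[0,\pi]\setminus\mathcal I$. Put $\delta=n^{-1/4}$, $\nu=e^{-\delta-i\omega_0}$ and
$$E(\zeta)=\exp\Big(-2\alpha\Big[\frac{\nu\zeta}{1-\nu\zeta}+\frac{\bar\nu\zeta}{1-\bar\nu\zeta}\Big]\Big).$$
For large $n$ we have $\eta\le\delta/10$, so $E$ is admissible. Each fraction has real part at least $-1/2$ on the unit circle, so $\|E\|_\infty\le e^{2\alpha}$.

Let $\theta=\omega-\omega_0$. Differentiating $\log|E(e^{x+i\omega})|$ in $x$ and using $e^{-y}/(1-e^{-y})^2=y^{-2}+O(1)$ gives
$$Z(\omega)=\frac{2\alpha}\eta\int_{-\eta}^{\eta}\operatorname{Re}\,(\delta-x-i\theta)^{-2}\,\mathrm dx+O(1).$$
The term containing $\bar\nu$ is part of the $O(1)$, because $\omega+\omega_0$ stays away from $0$ and $2\pi$. There are three cases.

- If $|\theta|\le\delta/2$, the integrand is at least $\frac{0.81-0.25}{(1.21+0.25)^2}\delta^{-2}\ge\sqrt n/4$. Thus $Z\ge\alpha\sqrt n-O(1)$.
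- If $|\theta|>\delta/2$ and $\omega\in\mathcal I$, then $Z\ge-4\alpha\theta^{-2}-O(1)\ge-16\alpha\sqrt n-O(1)$. By (10), $S\ge c_4\sqrt n/4\ge17\alpha\sqrt n$.
- If $\omega\notin\mathcal I$, then $\chi=0$ and $|\theta|\ge h$, so $Z=O(1)$.

In each case (12) holds.

By (11) and (12), the quantity $M$ in Lemma 8 is at most $\exp(-n^{1/15}+O(1))$. Hence $1+\beta_n(\boldsymbol\mu)\le e^{4\alpha}+o(1)<1+\epsilon$ for large $n$. ∎

## Appendix V: Proof of Theorem 6

Weak convergence and equicontinuity give $d_{\boldsymbol\mu}/n\to s\,d_\sigma$ uniformly.

If $s>\kappa_\sigma$, then $d_{\boldsymbol\mu}\ge n\Gamma+c_5n$ for some $c_5>0$ and all large $n$. Apply (6) to both lists and take $E=1$ in Lemma 8. This gives $\log M\le-\eta n(c_5-O(\eta^2))$, and a small fixed $\eta$ proves part 1.

If $s<\kappa_\sigma$, there are $\lambda\in\mathcal D$ and $\omega$ with $\gamma_\lambda(\omega)>s\,d_\sigma(\omega)$. By continuity, $J_\eta*(\gamma_\lambda-s\,d_\sigma)$ is positive at $\omega$ for a small fixed $\eta$. Form $\boldsymbol\lambda$ from copies of $(\lambda,\bar\lambda)$ as in Appendix II. Lemma 7 with $\varphi=J_\eta(\omega-\cdot)$ shows that $\log(1+\sqrt{\beta_n(\boldsymbol\mu)})$ grows at least linearly in $n$. This proves part 2.

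Averaging $\Gamma\le\kappa_\sigma d_\sigma$ gives $\kappa\le\kappa_\sigma$. Equality would force $\Gamma=\kappa d_\sigma$, which is real analytic because $\sigma$ has compact support in $\mathbb D$. For an interval, (9) shows that $\Gamma=d_{\rho_2}$ near $\omega=0$, whereas $\Gamma(\pi)=d_{\rho_1}(\pi)\ne d_{\rho_2}(\pi)$. So $\Gamma$ is not analytic, and $\kappa_\sigma>\kappa$.

Finally, suppose that $q/n\to\kappa$ but $\max_k|\mu_k|$ does not tend to $1$. Along a subsequence, the lists stay in a compact set and their distributions converge to some $\sigma$. Since $\kappa<\kappa_\sigma$, part 2 shows that $\beta_n(\boldsymbol\mu)$ is unbounded. ∎
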